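# Near-minimax estimation of heteroscedastic and dependent errors under dynamic seasonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for a series with dynamic seasonality requires knowledge of the error process lying underneath the seasonal components. We determine how well that process can be estimated, up to logarithmic factors. The series has length $n$. It consists of a slowly varying trend, at most $K$ components whose amplitudes and frequencies change by at most $\epsilon\le n^{-3/4}$ per step, and a locally stationary linear error process with sub-Gaussian innovations and smoothness $s\ge2$ in frequency. The minimax rates are governed by an integer $\kappa$. It equals $0$ if the components are separated in frequency and bounded below in amplitude, $1$ if they are only separated, and $K$ if neither is assumed. For stationary errors and $\epsilon=1/n$, the rate for the spectral density at a point of the seasonal band is
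$$n^{-s/\{2s+1+\kappa/(\kappa+1)\}}.$$
For stationary errors and $n\epsilon\ge1$, the rate for the variance and each fixed autocovariance is $n^{-1/2}(n\epsilon)^{\kappa/(2\kappa+2)}$. We also find the rate for time-varying spectra. The estimators use products of $\kappa+1$ spectrogram ordinates and assume that the class parameters are known. The lower bounds use wandering oscillations that imitate Gaussian noise.

*Keywords:* Cumulants; Evolutionary spectrum; Instantaneous frequency; Locally stationary processes; Minimax rate; Time-frequency analysis

## 1. Introduction

Disease incidence, breathing and heartbeat all show oscillations whose strength and period drift over time. Chen, Cheng and Wu (2014) modeled such data as a trend, several amplitude- and frequency-modulated components, and heteroscedastic, dependent errors. They bounded the error made in recovering the first two parts by the synchrosqueezing transform (Daubechies, Lu and Wu, 2011). The third part matters just as much, because a significance test, confidence band or prediction interval has to be calibrated against it.

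The usual proposal is to subtract the fitted trend and seasonality and analyze the residuals. Chen *et al.* left open how the first step affects the second. The difficulty is that subtracting a component also removes the noise near its frequency, while a component too weak to be fitted stays in the residuals and inflates them. The underlying question is whether any procedure can do as well as an oracle that sees the errors directly.

We answer this question up to logarithmic factors, for a fixed bound $K$ on the number of components, modulation speed $\epsilon\le n^{-3/4}$, and linear errors with sub-Gaussian innovations and a smooth spectrum. With the frequency separation and amplitude lower bound of Chen *et al.*, the oracle rates are attainable. Without the amplitude bound they can fail by a power of $n$. If the frequencies may also cross, the exponent depends on $K$. For stationary errors this loss already affects the spectral density when $\epsilon=1/n$. It affects the error variance when $n\epsilon$ grows like a power of $n$. To our knowledge, these are the first minimax results for the error process in this model.

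Our estimators rest on the fact that $K$ components cannot occupy $K+1$ frequency bands at once. This yields polynomial inequalities for the noise level, which can be averaged over the record without locating any component. For the lower bounds we construct two seasonal signals that differ by a Gaussian process, up to negligible errors, in all moments of order at most $2K+1$.

Section 2 gives the model and related work. Section 3 gives the estimators and theorems, Section 4 works out examples, and Section 5 lists open problems. The proofs are in the Supplementary Materials.

## 2. Model

We consider three questions.

- **Q1:** How accurately can the possibly time-varying spectrum of the errors be estimated inside the seasonal band?
- **Q2:** Can the error variance and autocovariances still be estimated at the rate $n^{-1/2}$?
- **Q3:** What is the role of frequency separation and of a lower bound on the amplitudes?

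### 2.1. Some related approaches

Sinusoids with fixed frequencies in stationary noise are classical (Hannan, 1973), as is the estimation of evolutionary spectra without seasonality (Dahlhaus, 1997; Neumann and von Sachs, 1997). Differencing removes a nonoscillatory mean when the error covariance is the target (Hall and Van Keilegom, 2003; Cui, Levine and Zhou, 2021). Wang *et al.* (2008) showed that a rough mean can change the minimax rate for a variance function. Wu and Zhou (2025) develop uncertainty quantification for synchrosqueezing under nonstationary noise, with amplitudes bounded below.

Several of our tools have precedents. Reading the noise level from the lower envelope of a spectrogram is the idea of minimum statistics (Martin, 2001). Identifying a noise variance from a polynomial relation among moments goes back to Pisarenko (1973) and Lindsay (1989). Rates that deteriorate with the number of components are known for Gaussian mixtures (Wu and Yang, 2020), and lower bounds by moment matching follow Lepski, Nemirovski and Spokoiny (1999).

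Our random frequency curve is a Gaussian version of the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Arias-Castro *et al.* (2008) used such paths to bound the detectability of a trail in noise. Here both hypotheses contain trails that are collectively detectable, so a comparison with pure noise does not suffice. Lemma S.4 makes the required comparison.

### 2.2. Signal and error classes

We observe
$$Y_t=T(t)+f(t)+\xi_t,\qquad t=1,\dots,n.\tag{1}$$
Fix $K\ge1$, $B\ge2$, $0<c_0<B$, $0<c_1<c_2<1/2$ and $0<d\le1$. The trend satisfies $|T|\le B$ and $|T'|\le n^{-3/4}$.

**Definition 2.1 (Seasonal classes).** The class $\mathcal A^{\rm free}$ consists of the sums $f(t)=\sum_kA_k(t)\cos 2\pi\phi_k(t)$ of at most $K$ terms, with $A_k\in C^1$, $\phi_k\in C^2$ and
$$0\le A_k\le B,\qquad c_1\le\phi_k'\le c_2,\qquad |A_k'|\le\epsilon,\qquad|\phi_k''|\le\epsilon .$$
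The subclass $\mathcal A^{\rm sep}$ also requires $|\phi_k'-\phi_l'|\ge d$ for $k\ne l$. Its subclass $\mathcal A^{\rm reg}$ further requires $A_k\ge c_0$. The *index* of these three classes is $\kappa=K$, $1$ and $0$, respectively.

After a change of constants, $\mathcal A^{\rm reg}$ contains the seasonal class of Chen *et al.* when the latter is sampled above the Nyquist rate.

**Definition 2.2 (Error class).** The class $\mathcal E^{s,\alpha}$ consists of the processes
$$\xi_t=\sum_{j\in\mathbb Z}a_j(t/n)\zeta_{t-j}.$$
The $\zeta_j$ are independent, with mean zero, variance one and $\mathbb E\exp(x\zeta_j)\le\exp(Bx^2)$ for all real $x$. The real coefficients satisfy
$$\sum_j(1+|j|)^s\sup_{u\in[0,1]}|a_j(u)|\le B,\qquad\sum_j\|a_j\|_{C^\alpha[0,1]}\le B,$$
where $C^\alpha$ is the Hölder norm. The value $\alpha=\infty$ means that the $a_j$ are constant, and we then call the errors *stationary*. The evolutionary spectrum is
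$$S(u,\omega)=\Big|\sum_ja_j(u)\exp(-2\pi i j\omega)\Big|^2 .$$

The function $S$ is bounded by $B^2$, is $C^\alpha$ in $u$, and is $C^s$ in $\omega$. Heteroscedastic errors $\sigma(t/n)\Phi_t$ correspond to $a_j(u)=\sigma(u)a_j$.

### 2.3. How seasonality can imitate errors

This subsection is informal. A component whose frequency wanders over a band of width $w$ has the covariance of a noise process with a spectral bump on that band. Take $K$ independent components of this kind, with squared amplitudes $x_k$. The cumulants of order $2r$ of their sum are proportional to $\sum_kx_k^r$.

One can change $\sum_kx_k$ while keeping the power sums of orders $2,\dots,K$ fixed. Gaussian noise makes up the difference, and the exchange first becomes visible at order $2K+2$. A frequency needs time $w/\epsilon$ to cross the band. If the record contains $J$ such periods, the accuracy therefore improves like $J^{-1/(2K+2)}$ instead of $J^{-1/2}$.

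## 3. Method and Theory

### 3.1. Notation and background material

Put $L=\log n$. The constants $c,C>0$ depend only on the fixed parameters of the problem, and $n$ is large. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, uniformly over the model. An event is *overwhelming* if its complement has negligible probability. Frequency integrals and convolutions are over $\mathbb R/\mathbb Z$. Define
$$\delta_{n,\kappa}=\Big(\frac{\epsilon^\kappa}{n}\Big)^{1/\{2\kappa+2+(2\kappa+1)/s+1/\alpha\}},\qquad \delta_n=\max(\delta_{n,0},\delta_{n,\kappa}),\tag{2}$$
$$\eta_n=n^{-1/2}\max\{1,(n\epsilon)^{\kappa/(2\kappa+2)}\}.\tag{3}$$

We use three standard facts.

- **(F1)** For innovations as in Definition 2.2 and a matrix $Q$,
$$P(|\zeta^{\sf T}Q\zeta-\mathbb E\zeta^{\sf T}Q\zeta|>x)\le2\exp\{-c\min(x^2/\|Q\|_F^2,\,x/\|Q\|)\}$$
(Rudelson and Vershynin, 2013).
- **(F2)** Let $\mathcal T_\rho$ multiply the Hermite component of degree $m$ by $\rho^m$. Under the standard Gaussian measure, $\|\mathcal T_\rho g\|_p\le\|g\|_2$ if $p\ge2$ and $\rho^2(p-1)\le1$ (Nelson, 1973).
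- **(F3)** If $\Sigma'\succeq I$, the total variation distance between $N(0,\Sigma)$ and $N(0,\Sigma')$ is at most $C\|\Sigma-\Sigma'\|_F$. This follows from Pinsker's inequality.

### 3.2. The product-moment approach

The construction uses a finest bandwidth $w_*\ge n^{-1/5}/2$, a time fraction $b\ge n^{-1/3}$, a fixed integer $M$, and an even weight $1/2\le\varphi\le4$. They are specified at the end of this subsection.

*Ordinates.* Let $\ell=\lfloor L^2/w_*\rfloor$ and $v_l\propto\exp\{-(w_*l/L)^2\}$ for $|l|\le\ell$, with $\sum v_l^2=1$. Put
$$I_t(\omega)=\Big|\sum_lv_lY_{t+l}\exp(-2\pi i\omega l)\Big|^2,\qquad F(\omega)=\Big|\sum_lv_l\exp(-2\pi i\omega l)\Big|^2 .$$
Then $\int F=1$, and by Poisson summation $F$ is negligible outside $[-w_*/2,w_*/2]$.

A *scale* is a power $w$ of $1/2$ with $w_*\le w\le w_0$, where $w_0\le d/8$ is a small constant. *Band* $m$ has the hat function $\Lambda_{w,m}(\omega)=(1-|\omega/w-m|)_+$ and the weight $\Psi_{w,m}=\varphi\Lambda_{w,m}/w$. For a block $\mathcal B$ of $N=\lfloor L^{-4}\min(w/\epsilon,nb)\rfloor$ consecutive times and a spectrum $\tilde S$, set
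$$E(\mathcal B,m)=\frac1N\sum_{t\in\mathcal B}\int\Psi_{w,m}I_t,\qquad \mu(\tilde S;\mathcal B,m)=\frac1N\sum_{t\in\mathcal B}\int\Psi_{w,m}\,\{\tilde S(t/n,\cdot)*F\}.$$

*Tests.* A *strip* is a run of $\lfloor nb/M\rfloor$ times. Cut it into as many *groups* of $2\kappa+5$ blocks as possible, say $J$. Denote the even-numbered blocks of group $g$ by $\mathcal B_{g,0},\dots,\mathcal B_{g,\kappa+1}$. Band $m$ is *interior* if $5\le m\le1/(2w)-5$.

A *configuration* consists of interior bands $m_0,\dots,m_\kappa$ with $4\le|m_i-m_j|\le d/(2w)$ for $i\ne j$. For $\mathcal A^{\rm free}$ we take $d=1$ here. Write $E_{g,j}=E(\mathcal B_{g,j},m_j)$, and define $\mu_{g,j}(\tilde S)$ likewise. Put
$$\beta=n^{-2/3}/w+C_1b^\alpha,\qquad H=L^2\{(wN)^{-1/2}+\beta\},\qquad\tau=LJ^{-1/2},$$
where $b^\alpha$ means $0$ if $\alpha=\infty$.

A *test array* has the form $z_{g,j}=P_j(g/J)$. Each $P_j$ is a polynomial of degree less than $\alpha$, constant if $\alpha=\infty$, with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. By Taylor's theorem we can fix $C_1$ so that $\mu_{g,j}(S)+x$ is within $\beta/4$ of a test array, for every admissible $S$ and $x\in[0,1]$.

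The array $z$ *fails* if, for some nonempty $\mathcal J\subset\{0,\dots,\kappa\}$,
$$\frac1J\sum_{g=1}^J\chi_g\prod_{j\in\mathcal J}\min(E_{g,j}-z_{g,j},H)<-H^{|\mathcal J|}\tau.\tag{4}$$
Here $\chi_g=1$ if $\kappa\ge1$. If $\kappa=0$, we screen out strong components with
$$\chi_g=\min\Big[1,\Big\{2-(30B^2)^{-1}\sum_{|l|\le3}E(\mathcal B_{g,1},m_0+l)\Big\}_+\Big].$$

*Estimators.* Take a finite $n^{-1}$-net, in supremum norm, of the spectra of $\mathcal E^{s,\alpha}$. A member $\tilde S$ is *excluded* if, for some scale, strip and configuration in use, a failing array satisfies $z\le\mu(\tilde S)-2n^{-3/4}$ entrywise. If all members are excluded, the estimate is $0$.

- **For $S(u_0,\omega_0)$.** Let $w_*$ be the power of $1/2$ in $(\delta_n^{1/s}/2,\delta_n^{1/s}]$. Take $b=\delta_n^{1/\alpha}$, $\varphi=1$ and $M$ large. The *window* is $[u_0,u_0+b]\times[m_*w_*,(m_*+M)w_*]$, where $m_*=\lfloor\omega_0/w_*\rfloor$. Its time side is $[0,1]$ if $\alpha=\infty$. Use the single scale $w_*$ and $M$ consecutive strips in the window. Choose the nonexcluded $\tilde S$ with the largest integral over the window, and report $\tilde S(u_0,\omega_0)$.
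- **For $\int\varphi\,(S*F)$, with stationary errors.** Take $b=M=1$, use all scales, and choose $w_*$ as above with $s=2$. Report the maximum of $\int\varphi\,(\tilde S*F)$ over nonexcluded $\tilde S$.

Let $\gamma$ be the autocovariance function and $F_h=\sum_lv_lv_{l+h}$, which tends to $1$. The weight $\varphi=1$ targets $\gamma(0)$, and $\varphi=2+\cos(2\pi h\omega)/F_h$ targets $2\gamma(0)+\gamma(h)$. Together they give an estimator of $\gamma(h)$.

### 3.3. Theory

**Assumption (A1).** The data follow (1), with $0<\epsilon\le n^{-3/4}$ and $f$ in one of the classes of Definition 2.1, of index $\kappa$.

**Assumption (A2).** The errors belong to $\mathcal E^{s,\alpha}$, with $s\ge2$ and $1\le\alpha\le\infty$.

Below, infima are over all estimators, and suprema are over all trends, seasonal signals and errors allowed by these assumptions.

**Theorem 3.1 (Evolutionary spectrum).** *Assume (A1) and (A2), and fix $u_0\in(0,1)$ and $\omega_0\in(c_1,c_2)$. For all large $n$,*
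$$c\,L^{-7}\delta_n\le\inf_{\hat S}\sup\mathbb E|\hat S-S(u_0,\omega_0)|\le L^C\delta_n .$$

**Theorem 3.2 (Variance and autocovariances).** *Assume (A1) and (A2) with $\alpha=\infty$, and fix an integer $h\ge0$. For all large $n$,*
$$c\,L^{-7}\eta_n\le\inf_{\hat\gamma}\sup\mathbb E|\hat\gamma-\gamma(h)|\le L^C\eta_n .$$

The estimators of Section 3.2 attain the upper bounds. The lower bounds hold even with $T=0$ and Gaussian errors. We add some remarks.

(a) The lower bounds for $\kappa=0$ use no seasonality, so $\delta_{n,0}$ and $n^{-1/2}$ are the oracle rates. On $\mathcal A^{\rm reg}$, dynamic seasonality therefore costs at most a logarithmic factor.

(b) For $\kappa\ge1$, we have $\delta_{n,\kappa}>\delta_{n,0}$ exactly when $\epsilon>\delta_{n,0}^{2+2/s}$. This boundary does not depend on $\kappa$. Beyond it, $\delta_{n,\kappa}$ is strictly increasing in $\kappa$.

(c) The upper bounds on $\mathcal A^{\rm free}$ do not require the seasonal components to be identifiable. They may vanish, cross or cancel one another.

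(d) For $\alpha<\infty$, the lower bound uses errors that are not of the product form $\sigma(t/n)\Phi_t$. The upper bound covers that subclass, but we do not claim it is optimal there.

## 4. Examples

These examples evaluate (2) and (3), ignoring logarithms. We report no numerical experiments.

*Bounded total drift.* Let $\epsilon=1/n$. Then
$$\delta_n=n^{-1/\left\{2+\frac1s+\frac1\alpha+\frac{\kappa}{\kappa+1}\left(\frac1s-\frac1\alpha\right)_+\right\}}.$$
Weak seasonality causes a polynomial loss precisely when the spectrum is smoother in time than in frequency. The variance of stationary errors is still estimable at the oracle rate.

*Long records.* If $n\epsilon\gg1$, a frequency can cross the seasonal band many times. When $\kappa\ge1$, the rate for the variance is then slower than $n^{-1/2}$.

The table shows both effects for stationary errors with $s=2$.

| Seasonal class | Spectral density, $\epsilon=n^{-1}$ | Variance, $\epsilon=n^{-3/4}$ |
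|---|---|---|
| $\mathcal A^{\rm reg}$, any $K$ | $n^{-2/5}$ | $n^{-1/2}$ |
| $\mathcal A^{\rm sep}$, any $K$ | $n^{-4/11}$ | $n^{-7/16}$ |
| $\mathcal A^{\rm free}$, $K=2$ | $n^{-6/17}$ | $n^{-5/12}$ |
| $\mathcal A^{\rm free}$, $K=3$ | $n^{-8/23}$ | $n^{-13/32}$ |

## 5. Discussion

Under (A1) and (A2), the polynomial order of the risk in estimating the error process is determined by the index $\kappa$. Several problems remain open.

- We have not determined the logarithmic factors. The results of Chatterjee and Zeitouni (2018) on trail detection suggest that some of them are real.
- Our estimators search a large finite set and use the class parameters. Fast and adaptive versions are needed for practice.
- For $\epsilon>n^{-3/4}$ or $s<2$, leakage from strong components may produce further regimes.
- For $\mathcal A^{\rm reg}$, it would be useful to have a limit distribution and efficient estimators of ARMA coefficients.

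# Supplementary Materials

## S.1. Properties of the ordinates and tests

Since $\delta_n\ge\delta_{n,0}$, the choices in Section 3.2 satisfy $w_*\ge n^{-1/5}/2$ and $b\ge n^{-1/3}$. Hence
$$N\ge cn^{11/20}L^{-4},\qquad wN\ge n^{1/3},\qquad J\asymp nb/N\ge L^4 .$$
Moreover, $H\to0$, $\tau\to0$ and $H\tau\ge n^{-1/2}$. Within a group, each frequency $\phi_k'$ moves by at most $w/10$.

Call band $m$ *dirty* in a group if some $\phi_k'$ comes within $3w/2$ of $mw$ during that group, and *clean* otherwise. One component cannot make two bands of a configuration dirty. In $\mathcal A^{\rm sep}$, two different components cannot do so either, because $d/2+4w\le d$. Therefore
$$\text{if }\kappa\ge1,\text{ every configuration has a clean band in every group.}\tag{S.1}$$

Let $\xi^\circ$ be $\xi$ with the lags $|j|>\sqrt n$ deleted. A superscript $\circ$ marks statistics computed from $T+f+\xi^\circ$. Write $\mathbb EE^\circ=\nu+r$, where $\nu$ is the contribution of $\xi^\circ$ and $r\ge0$ is that of $T+f$.

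**Lemma S.1.**

1. *Overwhelmingly, $|E-E^\circ|\le n^{-3/4}$. The variables $E^\circ$ from different blocks $\mathcal B_{g,j}$ of a strip are independent.*
2. *$|\nu-\mu(S)|\le n^{-3/4}$.*
3. *Overwhelmingly, $|E^\circ-\nu-r|\le H/4+r/2$.*
4. *If $2\le m\le1/(2w)-2$ and band $m$ is clean, then $r\le n^{-2/3}/w$.*

*Proof.* Since $s\ge2$, we have overwhelmingly $|\xi_t-\xi_t^\circ|\le L/n$ and $|Y_t|\le CL$. Parseval's identity then gives $|E-E^\circ|\le CL^2/(nw)$. Independence holds because the blocks are $N>2(\ell+\sqrt n)$ apart. This proves part 1.

Freeze the coefficients at $t/n$ and restore the deleted lags. This changes the tapered transform of $\xi^\circ$ at time $t$ by $O(\ell/n)$ in $L^2$, which proves part 2.

An ordinate is a quadratic form with a matrix $Q\succeq0$. Parseval's identity gives $\|Q\|\le4/(wN)$ and ${\rm tr}\,Q\le4$. The map $\zeta\mapsto\xi^\circ$ has norm at most $B$. By (F1), the quadratic noise term overwhelmingly deviates from its mean by at most $L(wN)^{-1/2}$. The cross term is sub-Gaussian with scale $C(r\|Q\|)^{1/2}$, so it is overwhelmingly at most $r/2+CL^2/(wN)$. This proves part 3.

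For $|l|\le\ell$,
$$(T+f)(t+l)=T(t)+\sum_kA_k(t)\cos2\pi\{\phi_k(t)+l\phi_k'(t)\}+O(n^{-3/4}\ell^2).\tag{S.2}$$
For a clean band, the frequencies $0$ and $\pm\phi_k'(t)$ are at least $w/2$ from the support of $\Psi_{w,m}$, so they contribute negligibly. The remainder contributes at most $Cn^{-3/2}\ell^4/w\le n^{-2/3}/w$. This proves part 4. $\square$

Suppose that $\kappa=0$ and band $m_0$ is dirty in group $g$. Then (S.2), frequency separation and $A_k\ge c_0$ show that the seven ordinates in $\chi_g^\circ$ have total $r$ at least $c/w$. For $w_0$ small, part 3 gives $\chi_g^\circ=0$ overwhelmingly.

If all seven bands are clean, then $\nu\le4B^2+o(1)$ gives $\chi_g^\circ=1$ overwhelmingly. This applies to all but $10K$ interior bands in each group. Call a band *usable* if $J^{-1}\sum_g\mathbb E\chi_g^\circ\ge1/3$. At most $16K$ interior bands are unusable in a strip.

Put
$$D_w=100(\kappa+1)\{\beta+H\tau^{1/(\kappa+1)}\}.$$
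Then $D_w+2\beta\le H$. Considering the two cases in the definition of $N$ gives
$$D_w\le L^C\Big\{\beta+(nbw)^{-1/2}+\Big(\frac{\epsilon^\kappa}{nbw^{2\kappa+1}}\Big)^{1/(2\kappa+2)}\Big\}.\tag{S.3}$$

**Lemma S.2.** *Overwhelmingly, the following hold for all scales, strips, configurations and test arrays in use.*

1. *If $z\le\nu$ entrywise, then $z$ does not fail.*
2. *If $D_w\le z-\nu\le D_w+\beta$ entrywise, then $z$ fails, provided that the band is usable when $\kappa=0$.*

*Proof.* Consider arrays with $z-\nu\le H$, and put $p_{g,j}=\mathbb E\min(E_{g,j}^\circ-z_{g,j},H)$. By Lemma S.1, the factors in (4) overwhelmingly lie in $[-2H,H]$. Discarding the exceptional events changes expectations negligibly, since each fixed moment of $E^\circ$ is polynomially bounded.

Replacing $E$ by $E^\circ$ changes the left side of (4) by $o(H^{|\mathcal J|}\tau)$. By independence and Hoeffding's inequality, that side is overwhelmingly within $H^{|\mathcal J|}\tau/2$ of
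$$m_{\mathcal J}=\frac1J\sum_g\mathbb E\chi_g^\circ\prod_{j\in\mathcal J}p_{g,j}.$$
There are only polynomially many tests, so this holds simultaneously.

Next, $\mathbb E\min(E^\circ-\nu,H)$ is nonnegative up to a negligible error. If $r\le H/2$, the minimum overwhelmingly equals $E^\circ-\nu$, whose mean is $r$. If $r>H/2$, it is overwhelmingly positive. Hence, up to a negligible error,
$$p_{g,j}\ge\min(\nu_{g,j}-z_{g,j},0).\tag{S.4}$$
This proves part 1.

In part 2, a clean band has $p_{g,j}\le\beta-D_w$. If $\kappa=0$, it follows that $m_{\{0\}}\le-D_w/4$, so $z$ fails.

Now let $\kappa\ge1$. Put $D=D_w+2\beta$ and $y_{g,j}=p_{g,j}+D$. By (S.4) and (S.1),
$$y_{g,j}\ge0,\qquad\min_jy_{g,j}\le3\beta .$$
Set $m_\emptyset=1$ and
$$\Pi_{\mathcal J}=\frac1J\sum_g\prod_{j\in\mathcal J}y_{g,j}=\sum_{\mathcal I\subset\mathcal J}m_{\mathcal I}D^{|\mathcal J\setminus\mathcal I|}.$$
Let $\mathcal K=\{0,\dots,\kappa\}$ and $\Pi=\max_j\Pi_{\mathcal K\setminus\{j\}}$. Since every group has a factor at most $3\beta$,
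$$\Pi_{\mathcal K}\le3(\kappa+1)\beta\,\Pi\le D\Pi/2 .$$

Suppose that $z$ does not fail. Then $m_{\mathcal I}\ge-2H^{|\mathcal I|}\tau$ for all $\mathcal I$. Since $D\le H$, the expansion above yields
$$\Pi\ge D^\kappa-2^{\kappa+1}H^\kappa\tau\ge D^\kappa/2,\qquad\Pi_{\mathcal K}\ge D\Pi-2^{\kappa+1}H^{\kappa+1}\tau .$$
Together these give $D^{\kappa+1}\le2^{\kappa+3}H^{\kappa+1}\tau$, contradicting the definition of $D_w$. $\square$

Call a band *high* for $\tilde S$ in a strip if $\mu(\tilde S)-\mu(S)>2D_w$ on all the blocks $\mathcal B_{g,j}$ of that strip.

**Lemma S.3.** *Overwhelmingly, a net point nearest to $S$ is not excluded. Moreover, every nonexcluded $\tilde S$ has at most $N_0$ high bands at each scale and in each strip in use, where $N_0$ depends only on $K$ and $d$.*

*Proof.* An array that excludes a nearest net point satisfies $z\le\nu$, so it does not fail.

Suppose that a configuration consists of high bands, and is usable if $\kappa=0$. Choose $z$ within $\beta/4$ of $\mu(S)+D_w+\beta/2$. By Lemma S.2, this array fails, and it excludes $\tilde S$.

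For $\kappa\ge1$, any $4\kappa+1$ interior bands in an interval of length $d/2$ contain a configuration, by taking a residue class modulo $4$. So each such interval has at most $4\kappa$ high interior bands. For $\kappa=0$, every high interior band is unusable. Negative frequencies follow by symmetry, and only a bounded number of other bands remain. $\square$

## S.2. Proof of the upper bounds

The targets and estimates are bounded, so it suffices to work on the event of Lemma S.3. Let $\tilde S$ be the chosen maximizer.

**Step 1: Theorem 3.1.** By (2) and (S.3), $D_{w_*}\le L^C\delta_n$. Here we use $\delta_nw_*\ge n^{-3/5}/2$ to bound $\beta$.

Tensor-product polynomial interpolation gives $\tilde S-S=P+O_M(\delta_n)$ on the window, enlarged by $3w_*$ in frequency. The degree of $P$ is bounded independently of $M$. Let $\|P\|$ be its supremum norm on the window.

The strips and bands divide the window into $M^2$ cells. On each cell, enlarged by $2w_*$ in frequency, $P$ varies by at most $C\|P\|/M$. The probability density $\Psi_{w_*,m}*F$ has negligible mass farther than $2w_*$ from $mw_*$. Hence Lemma S.3 gives
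$$P\le2D_{w_*}+O_M(\delta_n)+C\|P\|/M$$
on all but a fraction $N_0/M$ of the cells.

By maximality, the average of $\tilde S-S$ over the window is at least $-1/n$. Using $|P|=2P_+-P$ and the equivalence of norms on polynomials,
$$\|P\|\le C\operatorname{ave}|P|\le CD_{w_*}+O_M(\delta_n)+C(N_0+1)\|P\|/M,$$
where $C$ does not depend on $M$. For $M$ large the last term is absorbed. Thus $|(\tilde S-S)(u_0,\omega_0)|\le L^C\delta_n$.

**Step 2: Theorem 3.2.** Put $G=\varphi\{(\tilde S-S)*F\}$ and $x_{w,m}=w^{-1}\int\Lambda_{w,m}G$. Maximality gives $\int G\ge-C/n$. At each scale, $x_{w,m}\le2D_w$ for all but $N_0$ bands.

Since $\|G''\|_\infty\le C$, the second differences of $m\mapsto x_{w_*,m}$ are $O(w_*^2)$. Interpolating across each run of high bands gives $x_{w_*,m}\le2D_{w_*}+Cw_*^2$ for every $m$.

Start from $1=\sum_m\Lambda_{w_0,m}$. Keep the hats that are not high, and refine the others by
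$$\Lambda_{w,m}=\Lambda_{w/2,2m}+\tfrac12(\Lambda_{w/2,2m-1}+\Lambda_{w/2,2m+1}).$$
Repeat until the scale $w_*$ is reached. This writes $1$ as a combination of hats with coefficients in $[0,1]$ and with boundedly many hats at each scale. Only those at the last scale can be high. Therefore
$$\int G\le C\sum_wwD_w+Cw_*^3 .$$
By (S.3),
$$wD_w\le L^C\{n^{-2/3}+(w/n)^{1/2}+(\epsilon^\kappa w/n)^{1/(2\kappa+2)}\}\le3L^C\eta_n .$$
The definition of $w_*$ gives $w_*^3\le C\eta_n$, and there are at most $CL$ scales. Hence $|\int G|\le L^C\eta_n$. $\square$

## S.3. Comparing two dependent Gaussian mixtures

**Lemma S.4.** *Let $X^0,X^1$ be random vectors with at most $n$ coordinates, divided into $J$ blocks $X^i_j$. Suppose that the following hold.*

1. *Each block sequence is $1$-dependent: $(X^i_l)_{l<j}$ is independent of $(X^i_l)_{l>j}$ for every $j$.*
2. *For an independent copy $\tilde X^i$ and every $j$, $\ \mathbb E(\exp\langle X_j^i,\tilde X_j^i\rangle-1)^2\le300^{-4}$.*
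3. *The mixed moments of $X^0$ and $X^1$ of order at most $2\kappa+1$ differ negligibly.*

*Let $Z$ be an independent standard Gaussian vector. If $J(\rho^2L)^{2\kappa+2}\to0$, then the total variation distance between $\rho X^0+Z$ and $\rho X^1+Z$ tends to zero.*

*Proof.* Let $P_i$ denote the two laws. Norms and integrals refer to the standard Gaussian measure.

**Step 1: Local weights.** For an interval $I$ of blocks, put
$$W^i_I(y)=\mathbb E\prod_{j\in I}\{\exp(\rho\langle X_j^i,y_j\rangle-\rho^2|X_j^i|^2/2)-1\}.$$
Then $W_I^i=\mathcal T_\rho\bar W_I^i$, where $\bar W_I^i$ is the same expression with $\rho=1$. We have
$$\|\bar W_I^i\|_2^2=\mathbb E\prod_{j\in I}(\exp\langle X_j^i,\tilde X_j^i\rangle-1).$$
Apply the Cauchy–Schwarz inequality to the products over even and odd $j$. Conditions 1 and 2 give $\|\bar W_I^i\|_2\le300^{-|I|}$. In the same way, the marginal likelihood ratio of $P_i$ on $I$ has squared norm at most $2^{|I|}$.

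The Hermite coefficients of $\bar W_I^i$ are the mixed moments of $X^i$ that involve exactly the blocks in $I$. Hence the part of $\bar W_I^0-\bar W_I^1$ of degree at most $2\kappa+1$ is negligible, and it vanishes if $|I|>2\kappa+1$. Take $p=8L$ and $\theta=2(\rho^2p)^{\kappa+1}+1/n$. By (F2),
$$\|W_I^i\|_p\le300^{-|I|},\qquad\|W_I^0-W_I^1\|_p\le\theta\,300^{-|I|}.$$

Let $\mathcal G_j$ be the event that, for all $I\subset[1,j]$ and $i=0,1$,
$$|W_I^i|\le100^{-|I|},\qquad|W_I^0-W_I^1|\le\theta\,100^{-|I|}.$$
By Markov's inequality, a given $I$ violates these bounds with Gaussian probability at most $3^{1-p|I|}$. The Cauchy–Schwarz inequality and summation over $I$ give $P_i(\mathcal G_J^c)\le Cn^{-3}$.

**Step 2: Conditional densities.** Let $\mathcal L_j$ be the likelihood ratio of the first $j$ blocks, with $\mathcal L_0=\mathcal L_{-1}=1$. Write each block's exponential as $1$ plus the corresponding factor of $W$, and expand. Group the terms according to the run of such factors that ends at $j$. By $1$-dependence,
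$$\mathcal L_j=\mathcal L_{j-1}+\sum_{l=1}^jW_{[l,j]}\mathcal L_{l-2}.$$
Thus the conditional density $q_j=\mathcal L_j/\mathcal L_{j-1}$ satisfies
$$q_j=1+\sum_{l=1}^j\frac{W_{[l,j]}}{q_{l-1}\cdots q_{j-1}},\qquad q_0=1.$$
On $\mathcal G_j$, induction gives $|q_j^i-1|\le1/2$. A second induction gives
$$|q_j^0-q_j^1|\le\theta\sum_{r\ge1}(1+2r)50^{-r}\le\theta .$$

**Step 3: Hellinger affinity.** Put $h_j=\int_{\mathcal G_j}(\mathcal L_j^0\mathcal L_j^1)^{1/2}$, so that $h_0=1$. On $\mathcal G_j$,
$$(q_j^0q_j^1)^{1/2}\ge(q_j^0+q_j^1)/2-\theta^2 .$$
Let $\pi_i$ be the conditional $P_i$-probability of $\mathcal G_j^c$ given the first $j-1$ blocks. Integrating over block $j$ yields
$$h_j\ge h_{j-1}-\theta^2-\tfrac12\sum_i\int_{\mathcal G_{j-1}}(\mathcal L_{j-1}^0\mathcal L_{j-1}^1)^{1/2}\pi_i .$$
By the Cauchy–Schwarz inequality, each integral is at most $P_i(\mathcal G_J^c)^{1/2}$. Hence $h_J\ge1-J\theta^2-CJn^{-3/2}\to1$. $\square$

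## S.4. Proof of the lower bounds

Set $T=0$. The parameters $w\in[n^{-1/5},L^{-2}]$ and $b$ are chosen in Step 6. If $\alpha=\infty$, let $b=1$ and $e(u)=1$. Otherwise let $e(u)=e_0\{(u-u_0)/b\}$, where $e_0$ is smooth, takes values in $[0,1]$, is supported in $[-1,1]$, and has $e_0(0)=1$. Write $e_t=e(t/n)$.

In Steps 1–4 we assume $\kappa\ge1$ and $\epsilon\ge n^{-2}$.

**Step 1: A wandering oscillation.** Put $N=\lceil wL^2/\epsilon\rceil$, so that $wN\ge n^{1/3}$. For independent standard normal variables $U_j$, define
$$k_j=\epsilon L^{-2}j^{3/2}(1-j/N)^2\,1_{\{0\le j\le N\}},\qquad\psi_t=\sum_jk_jU_{t-j},\qquad V_t=\cos2\pi(\omega_0t+\psi_t).$$
Let $\nabla$ be the forward difference. On their supports,
$$|\nabla k_j|\le C\epsilon L^{-2}(1+|j|)^{1/2},\qquad|\nabla^2k_j|\le C\epsilon L^{-2}(1+|j|)^{-1/2}.$$
Also $\nabla k_j\ge c\epsilon L^{-2}(1+j)^{1/2}$ for $0\le j\le N/3$. Summing squares gives
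$$\operatorname{var}(\nabla^2\psi_t)\le C\epsilon^2L^{-3},\qquad cw^2\min(h,N)^2\le\operatorname{var}(\psi_{t+h}-\psi_t)\le Cw^2h^2,\tag{S.5}$$
$$\operatorname{var}(\nabla\psi_{t+h}\mid U_j,\ j\le t)\ge c\epsilon^2h^2L^{-4},\qquad1\le h\le2N.\tag{S.6}$$
For the lower bound in (S.5), use $N/10\le j\le N/5$ if $h\le N/10$. For larger $h$, use the innovations after time $t$.

Fix $d_0>0$ with $\omega_0\pm2d_0\in(c_1,c_2)$. By (S.5), overwhelmingly
$$|\nabla\psi_t|\le d_0,\qquad|\nabla^2\psi_{t-1}|\le\epsilon/3\tag{S.7}$$
for all $t\le n$ in the record. On this event, the natural cubic spline through $\omega_0t+\psi_t$ is an admissible phase, since its second derivative is at most three times the largest second difference.

Divide the observed support of $e_t$ into blocks of length $2N$, the last possibly shorter. Let $\bar V$ equal $V$ on the blocks where (S.7) holds, and $0$ on the others. The blocks of $\bar V$ are $1$-dependent. Its moments of any fixed order differ negligibly from those of $V$.

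**Step 2: Moments.** Consider a sum $\sum_{l=1}^m\pm\psi_{t_l}$ whose signs do not add up to zero. Its coefficient sequence has at most $m(N+1)$ nonzero terms, and their sum has absolute value at least $\sum_jk_j$. Hence its variance is at least $c_m(wN)^2$, and its characteristic function at $2\pi$ is negligible. It follows that all odd moments of $\bar V$ of fixed order are negligible.

Let $R(h)=\exp\{-2\pi^2\operatorname{var}(\psi_{t+h}-\psi_t)\}$, and define
$$\Gamma(h)=\tfrac12\{R(h)-R(N)\}\cos2\pi\omega_0h .$$
The function $R(h)-R(N)$ is the autocovariance of $\exp(2\pi i\psi_t)$. It is nonnegative because $k_j\ge0$, and it vanishes for $|h|\ge N$. Thus $\Gamma$ is a covariance function, and $\operatorname{cov}(\bar V_t,\bar V_{t+h})-\Gamma(h)$ is negligible. By (S.5),
$$|\Gamma(h)|\le\exp(-cw^2h^2),\qquad\sum_h\Gamma(h)\cos2\pi\omega_0h\ge c/w,\qquad\Gamma(h)\to\tfrac12\cos2\pi\omega_0h\tag{S.8}$$
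for each fixed $h$ in the last relation. Let $G$ be a centered Gaussian process with covariance $\Gamma$.

The map $x\mapsto(\sum_kx_k^r)_{r=1}^\kappa$ is a local diffeomorphism at any point with distinct positive coordinates. We can therefore fix $x,x'\in(0,\infty)^\kappa$ such that
$$\Delta_0:=\sum_kx_k-\sum_kx_k'>0,\qquad\sum_kx_k^r=\sum_k(x_k')^r\quad(2\le r\le\kappa).$$
Put $\lambda=\sqrt\epsilon L^{-5}$. With independent copies $\bar V^{(k)}$, also independent of $G$, define
$$X_t^0=\sqrt\lambda\,e_t\sum_k\sqrt{x_k}\,\bar V_t^{(k)},\qquad X_t^1=\sqrt\lambda\,e_t\Big\{\sum_k\sqrt{x_k'}\,\bar V_t^{(k)}+\sqrt{\Delta_0}\,G_t\Big\}.$$
Cumulants add over independent summands. Those of orders $4,6,\dots,2\kappa$ agree exactly. Those of order $2$ differ negligibly, and the odd ones are negligible. Hence conditions 1 and 3 of Lemma S.4 hold.

**Step 3: Overlaps.** Let $\|\cdot\|_{\rm e}$ denote the subexponential Orlicz norm. To verify condition 2, we show that $\|\langle X_j^i,\tilde X_j^i\rangle\|_{\rm e}\le C/L$. By the triangle inequality, we can treat each pair of summands separately.

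Consider two independent oscillations, with phases $\psi$ and $\tilde\psi$. Their overlap is zero unless both satisfy (S.7) on the block. Split the block into cells of length $\lfloor\epsilon^{-1/2}\rfloor$, starting at times $t_l$. Write the product of cosines in terms of the sum and difference of the phases.

Summation by parts bounds an exponential sum by $C(a^{-1}+va^{-2})$ if its phase increments stay at distance at least $a$ from $\mathbb Z$ and have total variation $v$. The same bound holds with the weights $e_t^2$, which have bounded variation. On a cell, $v\le\sqrt\epsilon$.

The sum of the phases therefore contributes at most $C$ per cell, and at most $C\epsilon^{-1/2}$ per block. The difference contributes at most $C\epsilon^{-1/2}O_l$ on cell $l$, where
$$O_l=\{1+\epsilon^{-1/2}|\nabla\psi_{t_l}-\nabla\tilde\psi_{t_l}|\}^{-1}.$$

Let $\mathcal F_l$ be generated by both innovation sequences up to time $t_l$. Then $O_l$ is $\mathcal F_l$-measurable. A normal variable with standard deviation $\sigma$ and any mean satisfies $\mathbb E(1+|\cdot|)^{-1}\le C\log(2+\sigma)/\sigma$. So (S.6) gives $\mathbb E(O_{l+r}\mid\mathcal F_l)\le CL^3/r$, and hence
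$$\mathbb E\Big(\sum_{r\ge0}O_{l+r}\,\Big|\,\mathcal F_l\Big)\le CL^4 .$$
Ordering the indices and conditioning successively gives $\mathbb E(\sum_lO_l)^m\le m!(CL^4)^m$. After multiplication by $\lambda$, the overlap has norm at most $C/L$.

By (S.8), the covariance matrix of $G$ on a block has operator norm at most $C/w$ and Frobenius norm at most $C(N/w)^{1/2}$. An overlap of $G$ with an oscillation is conditionally Gaussian, and an overlap of two copies of $G$ is a Gaussian bilinear form. Both have norm at most $C\lambda(N/w)^{1/2}\le CL^{-4}$. This proves condition 2.

**Step 4: Indistinguishability.** Let $J_0\ge\max(1,nb/N)$, so that there are at most $CJ_0$ blocks. Put
$$\rho^2=J_0^{-1/(2\kappa+2)}L^{-2},\qquad\Delta=\Delta_0\rho^2\lambda\asymp\sqrt\epsilon\,J_0^{-1/(2\kappa+2)}L^{-7}.\tag{S.9}$$
By Lemma S.4, the total variation distance between
$$f^0+Z\qquad\text{and}\qquad f^1+Z+\sqrt\Delta\,eG\tag{S.10}$$
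tends to zero. Here $f^0$ and $f^1$ are the oscillatory parts of $\rho X^0$ and $\rho X^1$.

Overwhelmingly, each $f^i$ has $\kappa$ components with admissible phases. Their amplitudes are multiples of $e(t/n)$ of size $O(\sqrt\Delta)$. Thus $f^i$ belongs to the class of index $\kappa$ provided that either $\alpha=\infty$ or $\sqrt\Delta=o(nb\epsilon)$.

**Step 5: An admissible error process.** For any $\Gamma$ satisfying (S.8), consider Gaussian errors with coefficients
$$a_j(u)=1_{\{j=0\}}+\tfrac12\Delta\,e(u)^2\Gamma(j).\tag{S.11}$$
They belong to $\mathcal E^{s,\alpha}$ if $\Delta/w=o(w^s)$ and, when $\alpha<\infty$, also $\Delta/w=o(b^\alpha)$. They satisfy $S(u_0,\omega_0)\ge1+c\Delta/w$. In the stationary case,
$$\gamma(h)-1_{\{h=0\}}=\Delta\{\tfrac12\cos2\pi\omega_0h+o(1)\}.\tag{S.12}$$

Let $\Sigma$ be their covariance matrix, and let $\Sigma'$ be that of $Z+\sqrt\Delta\,eG$. Direct multiplication gives
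$$(\Sigma-\Sigma')_{t,t'}=\tfrac12\Delta(e_t-e_{t'})^2\Gamma(t-t')+\tfrac14\Delta^2e_t^2e_{t'}^2(\Gamma*\Gamma)(t-t').$$
By (S.8),
$$\|\Sigma-\Sigma'\|_F\le C\frac\Delta w(nbw)^{-3/2}+C\Big(\frac\Delta w\Big)^2(nbw)^{1/2},\qquad\|\Sigma-I\|_F\le C\frac\Delta w(nbw)^{1/2}.\tag{S.13}$$
If $\|\Sigma-\Sigma'\|_F\to0$, then (F3) lets us replace the second noise in (S.10) by (S.11).

**Step 6: Choice of parameters.** We use the usual two-prior bound. Suppose that two priors lie in the model with probability tending to one, that their data laws merge in total variation, and that the target takes constant values $a$ apart under them. Then the minimax risk is at least $ca$.

*The oracle terms.* Take $f=0$, $\Gamma(h)=\frac12\exp(-w^2h^2)\cos2\pi\omega_0h$ and $\Delta/w=(nbw)^{-1/2}/L$. By the second bound in (S.13), the errors (S.11) are asymptotically indistinguishable from white noise.

- The choices $w=\delta_{n,0}^{1/s}$ and $b=\delta_{n,0}^{1/\alpha}$ give the lower bound $c\delta_{n,0}/L$ for the spectrum.
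- For $\gamma(h)$, choose $\omega_0\in(c_1,c_2)$ with $\cos2\pi\omega_0h\ne0$, and take $w=L^{-2}$ and $b=1$. Then (S.12) gives the lower bound $cn^{-1/2}L^{-2}$.

*Theorem 3.1 when $\delta:=\delta_{n,\kappa}>\delta_{n,0}$.* Take $w=\delta^{1/s}$, $b=\delta^{1/\alpha}$ and $J_0=nb\epsilon/w$. With $y=\epsilon/(\delta w)^2$, definition (2) gives
$$nbw\delta^2=y^\kappa,\qquad J_0=y^{\kappa+1},\qquad y>1 .$$
In particular $\epsilon\ge n^{-2}$, and (S.9) gives $\Delta/w\asymp\delta L^{-7}$. So the errors (S.11) are admissible. The amplitudes are admissible because $\sqrt\Delta=o(w)$ and $w\le nb\epsilon$. Since $w^2\ge\delta$,
$$\delta^4nbw=\delta^2y^\kappa\le\delta w^2y^{\kappa+3/2}=nb\epsilon^{3/2}\le n^{-1/8}.$$
Hence $\|\Sigma-\Sigma'\|_F\to0$. The two spectra differ by at least $c\delta L^{-7}$ at $(u_0,\omega_0)$, which proves the lower bound.

*Theorem 3.2 when $\kappa\ge1$ and $n\epsilon>1$.* Take $w=L^{-2}$, $b=1$ and $J_0=n\epsilon$, again with $\cos2\pi\omega_0h\ne0$. Then $\Delta\asymp\eta_nL^{-7}\le\sqrt\epsilon$, so the errors (S.11) are admissible. Also
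$$\|\Sigma-\Sigma'\|_F\le o(1)+CL^4\epsilon\sqrt n\to0 .$$
By (S.12), the two autocovariances differ by at least $c\eta_nL^{-7}$. This completes the proofs of Theorems 3.1 and 3.2. $\square$
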